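# Probability Navigation Functions for Star-Shaped Obstacles: A Sharp Threshold and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability navigation function keeps a robot out of the *risk region* of each obstacle, the set where the collision probability is at least $\Delta$. It was designed for discs with Gaussian location errors, and it has been suggested that a change of coordinates extends it to star-shaped obstacles. We study how far this extension can go.

For a ball robot of radius $r$ in $\mathbb R^n$, $n\ge2$, and an error of covariance $\sigma^2I$, let $\Delta^*=\Pr(\chi^2_{n-1}\le r^2/\sigma^2)$. If $\Delta\le\Delta^*$ and the collision probability at the obstacle's center exceeds $\Delta$, the risk region is a star. The threshold is sharp: for every larger $\Delta<1$, the risk region of a single star can have arbitrarily many components. When $C\Delta^*\le\Delta\le1/2$, any given smooth compact body with connected complement occurs, slightly deformed, as a union of components. Here $C$ depends on the body, the accuracy and the covariance. These results extend to arbitrary nonsingular covariances.

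The condition on the complement is necessary, because under Gaussian errors the risk region of a star never encloses a cavity. Among rotationally symmetric error densities with integrable first and second weak derivatives, only the Gaussians have this property.

## 1 Introduction

A navigation function (NF) reduces motion planning to gradient descent. Koditschek and Rimon [2] constructed NFs for spherical obstacles, and then reached star-shaped ones by a change of coordinates [3, 4]. Later extensions, such as that to convex obstacles under a curvature condition [5], also start from a known obstacle boundary.

Hacohen, Shoval and Shvalb [1] allowed the locations to be random. Their *probability navigation function* (PNF) replaces the boundary of each obstacle by a level set of the collision probability. For discs with isotropic Gaussian errors this level set is a sphere. Their closing section asserts, without proof, that star-shaped worlds can be treated by the method of [4], and names generalized Gaussian errors as a next step. Both extensions depend on the shape of the level sets, which is our subject.

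Three lines of earlier work bear on this question. The first uses convexity. For a convex obstacle and a log-concave error, Prékopa's theorem [6] makes the risk region convex. Convexity and radial monotonicity of related probability functions are studied in [7, 8]. For a star-shaped obstacle, the Prékopa–Leindler inequality directly gives a star-shaped region at levels of order $r^n$ (see §2.3). We show that the correct order is $r^{n-1}$ and find the exact threshold.

The second line concerns the heat equation, which Gaussian convolution solves. Chau and Weinkove [9] showed that heat flow in a ring can destroy convexity of level sets. Enciso, García-Ferrero and Peralta-Salas [10] obtained isothermal surfaces of prescribed topology from freely chosen smooth initial data. Section 4 follows the strategy of [10, 11]: solve a local problem, approximate globally, and use stability of level sets. Our initial datum, however, must be the indicator function of a star. This creates a topological obstruction, which we identify.

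The third line is scale-space filtering, where the Gaussian is singled out by the behavior of zero crossings as the scale varies [12, 13]. Section 5 gives a characterization in a similar spirit, at one fixed scale.

### 1.1 Problem formulation

Let $n\ge2$, and let $B_r\subset\mathbb R^n$ be the closed ball of radius $r\ge0$ about the origin. The robot is a translate of $B_r$. An *obstacle* is a nonempty compact set $O$ with $sO\subset O$ for $0\le s\le1$, and the origin is its *center*. Let $Z$ be the error in the location of the robot relative to the obstacle. Put

$$A=O+B_r,\qquad p(x)=\Pr(x+Z\in A),\qquad K=\{x:p(x)\ge\Delta\},$$

where $0<\Delta<1$. The compact set $K$ is the *risk region*, and the PNF uses the obstacle function $\Delta-p$. Thus our $\Delta$ is the boundary value of the collision probability, which up to normalization is called $p_\Delta$ in [1].

> ***For which levels $\Delta$ is the risk region of a star again a star, and what can it look like at the other levels?***

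Except in Section 5, we assume $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The answer is governed by

$$\Delta^*=\Pr\big(\lambda_2\xi_2^2+\dots+\lambda_n\xi_n^2\le r^2\big),\tag{1}$$

where the $\xi_i$ are independent standard normal variables. Note that the smallest eigenvalue is omitted. We prove the following.

1. If $\Delta\le\Delta^*$ and $p(0)>\Delta$, then $K$ is a star with analytic boundary (Proposition 1).
2. If $\Delta>\Delta^*$, then $K$ can have arbitrarily many components, even when $p(0)>\Delta$ (Proposition 2).
3. A smooth compact body can occur, up to a small deformation, as a union of components of $K$ if and only if its complement is connected. It occurs whenever $C\Delta^*\le\Delta\le1/2$, for a constant $C$ independent of $r$ and $\Delta$ (Propositions 3 and 4).
4. For every non-Gaussian rotationally symmetric error density in $W^{2,1}$, every $\Delta\le1/2$ and every small enough robot, some obstacle has a risk region that disconnects $\mathbb R^n$ (Proposition 5).

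By Lemma 3 in the Appendix, all our counterexamples can be chosen with analytic boundaries transverse to the rays from the center.

## 2 The probability function for collision

### 2.1 Removing the covariance

The map $\Sigma^{-1/2}$ preserves star-shapedness and topology. After applying it, $Z$ has the standard Gaussian density $G$, the robot is the ellipsoid

$$E=\{y:y^T\Sigma y\le r^2\},$$

and $p=\mathbf 1_A*G$ with $A=O+E$. We use these coordinates in all proofs up to the end of Section 4. The function $p$ is analytic and tends to zero at infinity. Since $E$ is convex,

$$(1-s)A+sE\subset A\qquad(0\le s\le1).\tag{2}$$

### 2.2 Convolution of a Gaussian with a function that decreases along rays

Write $\nabla^2$ for the Hessian and put

$$\mathcal L=\operatorname{tr}\nabla^2+x\cdot\nabla .$$

For bounded measurable $u$ we have $\mathbb E\,u(s(x+Z))=\int u(y)s^{-n}G(y/s-x)\,dy$. Differentiating gives the usual dilation identity for the heat kernel:

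$$\frac{d}{ds}\Big|_{s=1}\mathbb E\,u(s(x+Z))=\int u(y)\big(y\cdot(y-x)-n\big)G(y-x)\,dy=\mathcal L(u*G)(x).\tag{3}$$

Hence $\mathcal L(u*G)=0$ if $u$ is constant along rays from the origin. If $u$ is nonincreasing along rays, then $\mathcal L(u*G)\le0$. In particular,

$$\mathcal Lp\le0.\tag{4}$$

### 2.3 The collision probability along a line

We use the Prékopa–Leindler inequality in the following form [14]: a Gaussian measure $\mu$ and nonempty compact sets $S,T$ satisfy

$$\mu((1-s)S+sT)\ge\mu(S)^{1-s}\mu(T)^s\qquad(0<s<1).$$

Applied in $\mathbb R^n$ to $A-x$ and $E$, it gives $p((1-s)x)\ge p(x)^{1-s}\Delta_0^s$, where $\Delta_0$ is the Gaussian measure of $E$. In the original coordinates, $\Delta_0=\Pr(|Z|\le r)$. So $K$ is star-shaped when $\Delta\le\Delta_0$. We gain a dimension by applying the inequality to slices.

Assume $r>0$ and fix a unit vector $\omega$. Let $\mu$ be the standard Gaussian measure on $\omega^\perp$, and set

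$$A_t=\{w\in\omega^\perp:t\omega+w\in A\},\qquad a(t)=\mu(A_t).$$

By Cauchy interlacing, the eigenvalues $\lambda_1'\le\dots\le\lambda'_{n-1}$ of the form $y^T\Sigma y$ on $\omega^\perp$ satisfy $\lambda_i'\le\lambda_{i+1}$. Therefore $\mu(E\cap\omega^\perp)\ge\Delta^*$. By (2),

$$A_{(1-s)t}\supset(1-s)A_t+s(E\cap\omega^\perp),$$

and also $A_0\supset E\cap\omega^\perp$. It follows that

$$a(0)\ge\Delta^*,\qquad a((1-s)t)\ge a(t)^{1-s}(\Delta^*)^s\quad(0<s<1).\tag{5}$$

Finally, with $G_1$ the standard normal density on the line,

$$P(\tau):=p(\tau\omega)=\int a(t)\,G_1(t-\tau)\,dt.\tag{6}$$

## 3 Is the risk region a *star*?

**Definition.** A *strict star* is a set $\{t\omega:|\omega|=1,\ 0\le t\le\varrho(\omega)\}$, where $\varrho$ is positive and real-analytic on the unit sphere.

Proposition 1 shows that $K$ is a strict star up to the level $\Delta^*$, provided the center of the obstacle lies inside it. Its proof combines (5) with a sign-change argument of the kind used in total positivity [15]. Proposition 2 shows that the level cannot be raised.

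**Proposition 1.** *If $\Delta\le\Delta^*$ and $p(0)>\Delta$, then $K$ is a strict star, and $x\cdot\nabla p(x)<0$ on $\partial K$.*

*Proof.* The hypothesis forces $r>0$, so $p>0$ everywhere. Fix $\omega$ and define $P$ by (6). We claim that

$$P(\tau)\le\Delta^*\ \text{ and }\ P'(\tau)=0\quad\Longrightarrow\quad P''(\tau)<0.\tag{7}$$

Put $c=P(\tau)\in(0,\Delta^*]$. By (5), the set $\{a\ge c\}$ contains $0$, and with each of its points it contains the segment to $0$. It is therefore a bounded interval, with endpoints $t_1\le t_2$. Consequently

$$(a(t)-c)(t-t_1)(t-t_2)\le0,$$

with strict inequality outside $[t_1,t_2]$.

Consider the signed measure $d\nu=(a(t)-c)G_1(t-\tau)\,dt$. The equations $P(\tau)=c$ and $P'(\tau)=0$ say that $\nu$ annihilates affine functions. Hence

$$P''(\tau)=\int\big((t-\tau)^2-1\big)\,d\nu=\int(t-t_1)(t-t_2)\,d\nu<0,$$

which proves (7).

Since $P(0)>\Delta$ and $P$ tends to zero, there is a first $\tau_0>0$ with $P(\tau_0)=\Delta$. It is not a local maximum, so (7) gives $P'(\tau_0)<0$. If $P'$ had a first zero $\tau_1>\tau_0$, then $P(\tau_1)<\Delta$ and $P''(\tau_1)\ge0$, contrary to (7). So each ray crosses the level $\Delta$ exactly once, and transversally. The implicit function theorem shows that $\varrho(\omega)=\tau_0$ is analytic. ∎

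The hypothesis $p(0)>\Delta$ says that the planner forbids placing the robot on the nominal center of the obstacle. It is automatic when $\Delta<\Delta_0$, because $A\supset E$.

Suppose that Proposition 1 applies to every obstacle of a world, each about its own center. Suppose also that the risk regions are disjoint and lie in the interior of a ball workspace. The free space is then an analytic star world with obstacle functions $\Delta-p_i$. By [3], an analytic diffeomorphism maps it onto a sphere world. Pulling back the function of [2] gives an NF along whose trajectories every $p_i$ stays at most $\Delta$. In this range, the extension proposed in [1] is valid.

**Proposition 2.** *Let $\Delta^*<\Delta<1$ and $N\ge1$. There is an obstacle with $p(0)>\Delta$ whose risk region has at least $N$ components.*

*Proof.* We attach long, slowly widening spikes to a ball.

Let $\pi_\omega$ be the orthogonal projection onto $\omega^\perp$, and let $g(\omega)$ be the standard Gaussian measure of $\pi_\omega E$ in $\omega^\perp$. The function $g$ is continuous, and it equals $\Delta^*$ at an eigenvector for $\lambda_1$. Choose distinct unit vectors $\omega_1,\dots,\omega_N$ with $g(\omega_j)<\Delta$. Choose $\delta\in(0,1)$ such that the angles between them exceed $3\delta$. For large $L$ define

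$$C_j=\{t\omega_j+w:\ 0\le t\le2L^4,\ w\perp\omega_j,\ |w|\le t/L^3\},\qquad O=B_L\cup\bigcup_jC_j.$$

The obstacle contains the balls of radius $L/3$ about $0$ and about each $L^4\omega_j$. So $p$ tends to $1$ at these points as $L\to\infty$.

The open sets

$$U_j=\{x:\ |x|>L^2,\ \angle(x,\omega_j)<\delta\}$$

are disjoint, and $L^4\omega_j\in U_j$. It suffices to prove $\sup_{\partial U_j}p<\Delta$ for large $L$, since each $U_j$ then contains a component of $K$.

The distance from $\overline{U_j}$ to $B_L+E$, and to $C_i+E$ for $i\ne j$, is at least a constant times $L^2$. The same holds for the distance from the lateral boundary of $U_j$ to $C_j+E$. The corresponding contributions to $p$ tend to zero uniformly.

It remains to bound $\Pr(x+Z\in C_j+E)$ when $|x|=L^2$. Suppose $|Z|\le L^2$ and $x+Z\in y+E$ with $y\in C_j$. For large $L$ we have $|y|\le3L^2$, so $|\pi_{\omega_j}y|\le3/L$. Thus

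$$\pi_{\omega_j}(x+Z)\in S_L:=\pi_{\omega_j}(E+B_{3/L}).$$

The set $S_L$ is convex and symmetric. By Anderson's inequality [16], translating it cannot increase its Gaussian measure. Therefore, uniformly in $x$,

$$\Pr(x+Z\in C_j+E)\le\Pr(|Z|>L^2)+\Pr(\pi_{\omega_j}Z\in S_L)\longrightarrow g(\omega_j)<\Delta.$$
∎

## 4 Which shapes can the risk region take?

**Definition.** A *smooth body* is a compact $n$-dimensional $C^\infty$ submanifold with boundary of $\mathbb R^n$, not necessarily connected. A *cavity* of a compact set is a bounded component of its complement.

Proposition 3 shows that cavities never occur. Proposition 4 shows that they are the only obstruction to realizing a smooth body.

**Proposition 3.** *Let the error be Gaussian, and let the obstacle, $r$ and $\Delta$ be arbitrary. If a compact set $D$ is a union of components of $K$, then $\mathbb R^n\setminus D$ is connected. In particular, $\mathbb R^n\setminus K$ is connected.*

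*Proof.* Suppose $\Omega$ is a cavity of $D$. Then $\partial\Omega\subset D$, so $p\ge\Delta$ on $\partial\Omega$. By (4) and the weak minimum principle [17, Theorem 3.1], $p\ge\Delta$ on $\overline\Omega$. Thus $\overline\Omega$ is a connected subset of $K$ that meets $D$. It must lie in $D$, a contradiction. ∎

For the converse we first replace the obstacle by a density. Call a function $u$ *ray-monotone* if $(t,\omega)\mapsto u(t\omega)$ extends continuously to $[0,\infty)\times S^{n-1}$ and is nonincreasing in $t$. A *profile* is a ray-monotone function with values in $[0,1]$ and bounded support. Lemma 1 in the Appendix converts profiles into obstacles.

**Proposition 4.** *Let $D$ be a smooth body with connected complement, translated so that $0$ is an interior point, and let $\eta>0$. There is a constant $C=C(D,\Sigma,\eta)$ with the following property. Whenever $r\ge0$, $\Delta>0$ and*

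$$C\Delta^*\le\Delta\le\tfrac12,$$

*there are an obstacle with $p(0)>\Delta$ and a diffeomorphism $h$ of $\mathbb R^n$, isotopic to the identity, such that $\sup|h(x)-x|<\eta$ and $h(D)$ is a union of components of $K$.*

*Proof.* The change of coordinates in §2.1 only replaces $D$ and $\eta$ by other such data.

*Step 1: a local model.* Solve the Dirichlet problem

$$\mathcal Lv=-2n-2|x|^2\ \text{ in }\operatorname{int}D,\qquad v=0\ \text{ on }\partial D.$$

The solution is smooth up to the boundary [17, Chapter 6]. By the strong maximum principle and Hopf's lemma, $v>0$ in the interior and $\nabla v\ne0$ on $\partial D$.

For small $\delta>0$ we have $v(0)>3\delta$. Moreover, the gradient lines of $v$ identify $\{v\le3\delta\}$ with a collar $\partial D\times[0,3\delta]$, on which $v$ is the second coordinate. These lines have length $O(\delta)$. Put $D_\delta=\{v\ge\delta\}$, a compact subset of $\operatorname{int}D$.

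Suppose a smooth function $q$ on $\mathbb R^n$ is sufficiently close to $v-2\delta$ in $C^1(D_\delta)$. Then $q<0$ on $\partial D_\delta$, $q>0$ on $\{v\ge3\delta\}$, and $q$ has positive derivative along each collar line in between. Its zero set in $D_\delta$ is therefore a smooth graph over $\partial D$. Sliding points along the collar lines, prolonged slightly outside $D$, gives a diffeomorphism $h$ with

$$h(D)=D_\delta\cap\{q\ge0\},\qquad \sup|h(x)-x|=O(\delta).$$

Since $q<0$ on $\partial D_\delta$, the set $h(D)$ is a union of components of $\{q\ge0\}$. Also $q(0)>0$.

Fix $\delta$ so that the displacement is less than $\eta$. It remains to find such a $q$ that is a positive multiple of $p-\Delta$.

*Step 2: a ray-monotone function.* The function $w=v+|x|^2$ satisfies $\mathcal Lw=0$ in $\operatorname{int}D$. The complement of $\operatorname{int}D$ is connected and unbounded. By Lemma 2, $w$ can be approximated in $C^1(D_\delta)$ by $Y*G$, where $Y$ is a finite sum of spherical harmonics, extended to be constant along rays. The function

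$$u(y)=Y(y)-|y|^2+n-2\delta$$

is ray-monotone and bounded above. Its convolution

$$u*G=Y*G-|x|^2-2\delta$$

is as close to $v-2\delta$ in $C^1(D_\delta)$ as we wish.

*Step 3: a profile.* For small $\varepsilon>0$, the function $a=\max(\frac12+\varepsilon u,0)$ is a profile. We have

$$\frac{a-\frac12}{\varepsilon}=\max\Big(u,-\frac1{2\varepsilon}\Big).$$

By dominated convergence, $(a*G-\frac12)/\varepsilon\to u*G$ in $C^1(D_\delta)$ as $\varepsilon\to0$. Fix a sufficiently small $\varepsilon$. Nothing chosen so far depends on $r$ or $\Delta$.

*Step 4: an obstacle.* Apply Lemma 1 to $a$. The translates of $G$ and of its first derivatives are uniformly bounded and uniformly Lipschitz, so they can serve as test functions. We have $E\subset B_{r/\sqrt{\lambda_1}}$. The lemma therefore gives $c>0$ such that, whenever $r/\sqrt{\lambda_1}\le c\,\Delta^{1/(n-1)}$, some obstacle makes $p/(2\Delta)$ close enough to $a*G$ in $C^1$ for Step 1 to apply to

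$$q=\frac1\varepsilon\Big(\frac p{2\Delta}-\frac12\Big).$$

Finally, (1) gives $\Delta^*\ge c_1\min(r,1)^{n-1}$ with $c_1=c_1(\Sigma)>0$. If $C>1/c_1$, then $C\Delta^*\le\Delta\le\frac12$ implies $r^{n-1}\le\Delta/(Cc_1)$. For large $C$ this is the required bound on $r$. ∎

By Proposition 1, the requirement $\Delta\ge C\Delta^*$ is optimal up to the value of $C$ for every $D$ that is not homeomorphic to a ball.

## 5 Is the Gaussian assumption needed?

A cavity defeats every planner that respects the level $\Delta$, since a robot inside it cannot leave without entering $K$. We now show that Proposition 3 characterizes the Gaussian. We return to the original coordinates. As usual, $W^{2,1}$ denotes the integrable functions whose first and second weak derivatives are integrable.

**Proposition 5.** *Let $Z$ have a rotationally symmetric density $f\in W^{2,1}(\mathbb R^n)$ that is not Gaussian, and let $0<\Delta\le\frac12$. For every sufficiently small $r\ge0$, some obstacle has a risk region with a cavity.*

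*Proof.* Let $\mathcal U$ be the convex cone of bounded ray-monotone functions. For $u\in\mathcal U$, the convolution $u*f$ is $C^2$.

*Step 1: a nondegenerate minimum produces a cavity.* Suppose that for some $u\in\mathcal U$, the function $u*f$ has zero gradient and positive definite Hessian at a point $x$. After subtracting a constant from $u$, we have

$$(u*f)(x)<0<\min_S\,u*f$$

for a small sphere $S$ about $x$. Choose $\varepsilon>0$ with $|\varepsilon u|\le\frac12$. Multiply $\frac12+\varepsilon u$ by a continuous nonincreasing radial cutoff that equals $1$ on a large ball. This gives a profile $a$ with

$$(a*f)(x)<\tfrac12<\min_S\,a*f.$$

For fixed $\Delta$, the function $\mathbf 1_A/(2\Delta)-a$ is bounded by $1/(2\Delta)$ for every set $A$. We may therefore approximate $f$ in $L^1$ by a bounded Lipschitz function and apply Lemma 1. For all small $r$ we obtain an obstacle with $p(x)<\Delta<\min_Sp$. Its risk region has a cavity.

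From now on assume that no such $u$ and $x$ exist. We show that $f$ is Gaussian.

*Step 2: a differential inequality.* Fix $x\neq0$. The pairs $(\nabla(u*f)(x),\nabla^2(u*f)(x))$, $u\in\mathcal U$, form a convex cone that misses the convex cone $\{(0,H):H\succ0\}$. Separating the two cones gives a nonzero pair $(b,M)$, with $M$ symmetric and positive semidefinite, such that

$$b\cdot\nabla(u*f)(x)+\operatorname{tr}\big(M\nabla^2(u*f)(x)\big)\le0\qquad(u\in\mathcal U).\tag{8}$$

By dominated convergence, (8) also holds for indicators of balls about the origin, and for both signs of $\mathbf 1_{\{y\cdot\xi>0\}}$ with $|\xi|=1$.

Let $g$ be the one-dimensional marginal density of $f$. It lies in $W^{2,1}(\mathbb R)$, so it is $C^1$. Also $g(0)>0$, because $f$ is bounded below by a positive constant on some spherical shell. The half-space indicators give

$$(b\cdot\xi)\,g(x\cdot\xi)+(\xi^TM\xi)\,g'(x\cdot\xi)=0\qquad(|\xi|=1).\tag{9}$$

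If $M=0$, then $b\cdot\xi=0$ on the nonempty open subset of the sphere where $g(x\cdot\xi)>0$, so $b=0$. This is excluded, and hence $\operatorname{tr}M>0$.

Write $x=Re$ with $R=|x|$. Averaging (8) over the orthogonal maps that fix $x$, we may assume

$$b=b_0e,\qquad M=M_\parallel\,ee^T+M_\perp(I-ee^T),$$

where $M_\parallel,M_\perp\ge0$ are not both zero.

*Step 3: the marginal.* Take $R>1/(2g(0))$, so that $g$ is not constant on $[-R,R]$. With $s=x\cdot\xi$, equation (9) reads

$$\frac{b_0s}{R}\,g(s)+\Big(M_\perp+(M_\parallel-M_\perp)\frac{s^2}{R^2}\Big)g'(s)=0\qquad(|s|\le R).$$

If $M_\perp=0$, dividing by $s$ and letting $s\to0$ gives $b_0=0$. Then $g$ is constant on $[-R,R]$, which is impossible. So we may normalize $M_\perp=1$. Putting $\kappa=(M_\parallel-1)/R^2$ and $\nu=b_0/R$, we obtain

$$(1+\kappa s^2)\,g'(s)=-\nu s\,g(s)\quad(|s|\le R),\qquad\kappa\ge-1/R^2,\tag{10}$$

together with $b=\nu x$ and $M=I+\kappa xx^T$.

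Since $g$ is not constant on $[-R,R]$, we have $\nu\neq0$. The values of $g$ near zero then determine $\kappa$ and $\nu$, so these numbers do not depend on $R$. Letting $R\to\infty$ shows that $\kappa\ge0$ and that (10) holds on the whole line.

A rotationally symmetric law is determined by its marginal. If $\kappa=0$, then $g$ is Gaussian, and so is $f$.

*Step 4: excluding the Student densities.* If $\kappa>0$, then $g(s)=g(0)(1+\kappa s^2)^{-\nu/(2\kappa)}$, and integrability gives $\nu>\kappa$. It follows that

$$f(z)=\text{const}\cdot(1+\kappa|z|^2)^{-m},\qquad 2m=\nu/\kappa+n-1.$$

Apply (8) to the indicator of a ball about the origin, divide by its volume, and let its radius tend to zero. This yields

$$\nu\,x\cdot\nabla f(x)+\operatorname{tr}\big((I+\kappa xx^T)\nabla^2f(x)\big)\le0.$$

Direct differentiation shows that the left side equals

$$2mn\kappa\,\frac{\kappa R^2-1}{\kappa R^2+1}\,f(x),$$

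which is positive for large $R$. This contradiction completes the proof. ∎

## 6 Some Examples

For $\Sigma=\sigma^2I$, the threshold (1) is $2\Phi(r/\sigma)-1$ in the plane, where $\Phi$ is the normal distribution function. In space it is $1-e^{-r^2/(2\sigma^2)}$. Table 1 compares it with the level $\Delta_0$ from the direct argument of §2.3.

| $r/\sigma$ | $\Delta_0$, $n=2$ | $\Delta^*$, $n=2$ | $\Delta_0$, $n=3$ | $\Delta^*$, $n=3$ |
|---|---|---|---|---|
| 0.1 | 0.0050 | 0.0797 | 0.00027 | 0.0050 |
| 0.5 | 0.1175 | 0.3829 | 0.0309 | 0.1175 |
| 1 | 0.3935 | 0.6827 | 0.1987 | 0.3935 |

*Table 1: The direct level $\Delta_0$ and the sharp threshold $\Delta^*$.*

Consider a robot in space whose radius is a tenth of the standard deviation. At $\Delta=0.004$, every star whose center has collision probability above $\Delta$ has a star-shaped risk region. At $\Delta=0.006$, a single such star can produce any number of separate forbidden regions.

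Next let $D\subset\mathbb R^3$ be a solid torus, knotted in any way. For a given $\Delta\le\frac12$ and a small enough robot, Proposition 4 gives a star whose risk region has a component isotopic to $D$. The surface $\partial D_\delta$ in that proof lies in $\{p<\Delta\}$ and carries a loop linking this component. In a large ball workspace, the free space is therefore not simply connected. Every three-dimensional sphere world is simply connected, so no change of coordinates can map this free space onto one.

Finally, the generalized Gaussian densities proportional to $e^{-|z|^\alpha}$ lie in $W^{2,1}(\mathbb R^n)$ for all $\alpha>0$ and $n\ge2$. By Proposition 5, for every $\alpha\ne2$, every $\Delta\le\frac12$ and every small enough robot, the risk region of a single star can enclose the robot.

## 7 Summary

Under Gaussian errors, and with the center of the obstacle forbidden, the star-world extension of the PNF is guaranteed up to the level $\Delta^*$ and no further. Between a constant multiple of $\Delta^*$ and $\frac12$, the only restriction on a smooth body formed by components of the risk region is the absence of cavities. Even this restriction is lost for every other rotationally symmetric $W^{2,1}$ error law.

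These results concern the exact risk region and the collision probability at a single configuration. A planner may still enclose $K$ in a larger star, at the cost of discarding permitted configurations.

Two questions remain. We have not determined whether a nonempty $K$ must be contractible when $\Delta\le\Delta^*$ but $p(0)\le\Delta$. Also, Proposition 4 allows $K$ to have components besides $h(D)$, and we do not know whether they can always be removed.

## Appendix

We prove the three approximation lemmas used above.

**Lemma 1.** *Let $a$ be a profile and let $\eta>0$. There is $c>0$ with the following property. For every $\Delta\in(0,\frac12]$ there is an obstacle $O$ such that*

$$\Big|\frac1{2\Delta}\int_A\psi-\int a\psi\Big|\le\eta$$

*for every measurable $A$ with $O\subset A\subset O+B_\rho$, where $\rho=c\,\Delta^{1/(n-1)}$, and every $1$-Lipschitz function $\psi$ with $|\psi|\le1$.*

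*Proof.* Write $y=tq$ with $t=|y|_\infty$ and $q$ on the boundary of $[-1,1]^n$, so that $dy=t^{n-1}dt\,dq$. Choose $T$ such that $a(tq)=0$ for $t\ge T$. Divide the facets into $(n-1)$-cubes of side $2h$, with centers $q_j$. Put

$$\theta=(2\Delta)^{1/(n-1)}\le1,\qquad b_j(t)=h\,a(tq_j)^{1/(n-1)}.$$

Define

$$O_j=\{t(q_j+z):\ 0\le t\le T,\ |z|_\infty\le\theta b_j(t)\},\qquad O=\bigcup_jO_j,$$

where $z$ is parallel to the facet containing $q_j$. Each $b_j$ is continuous and nonincreasing, so $O$ is an obstacle. Since $\theta b_j\le h$, the sets $O_j$ overlap only in null sets.

The cube of admissible $z$ has measure $2\Delta(2h)^{n-1}a(tq_j)$. Hence

$$\frac1{2\Delta}\int_O\psi=\sum_j(2h)^{n-1}\int_0^Ta(tq_j)\,\psi(tq_j)\,t^{n-1}dt+\epsilon_h,$$

where $|\epsilon_h|$ is at most a constant times $h$, independently of $\Delta$ and $\psi$. These Riemann sums converge to $\int a\psi$ uniformly in $\psi$. Fix $h$ so that the total error is at most $\eta/2$.

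It remains to bound the volume added by $B_\rho$. Take $c\le1$, so that $\rho\le c\theta\le c$. Suppose, without loss of generality, that $q_j$ lies in the facet $y_n=1$. The slice of $O_j$ at height $t$ is a cube with center $tq_j$ and half-side $\theta k(t)$, where $k(t)=tb_j(t)$.

Extended by zero outside $[0,T]$, the function $k$ is continuous and independent of $\Delta$. Let $m$ be its modulus of continuity. The slice of $O_j+B_\rho$ at height $t$ lies in the concentric cube of half-side

$$\theta\big(k(t)+m(\rho)\big)+2\rho\le\theta\big(k(t)+m(c)+2c\big).$$

Therefore

$$\frac{\operatorname{vol}\big((O_j+B_\rho)\setminus O_j\big)}{2\Delta}\le2^{n-1}\int_{-1}^{T+1}\Big[\big(k+m(c)+2c\big)^{n-1}-k^{n-1}\Big]dt.$$

The right side does not depend on $\Delta$ and tends to zero with $c$. Choose $c$ so that its sum over the finitely many $j$ is at most $\eta/2$. ∎

**Lemma 2.** *Let $\Omega\subset\mathbb R^n$ be an open set whose complement has no compact component, and let $\mathcal Lw=0$ in $\Omega$. On every compact subset of $\Omega$, $w$ is a $C^1$ limit of functions $Y*G$, where $Y$ is a finite sum of spherical harmonics, extended to be constant along rays.*

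*Proof.* The Lax–Malgrange theorem [18, Theorem 3.10.7] applies to elliptic operators with real-analytic coefficients and to such sets $\Omega$. It states that every solution in $\Omega$ is a limit of solutions in $\mathbb R^n$, uniformly with all derivatives on compact subsets of $\Omega$. We may therefore assume that $\mathcal Lw=0$ in $\mathbb R^n$.

Expand $w$ in an orthonormal basis of spherical harmonics. If $Y$ has degree $\ell$, the coefficient $w_Y(t)=\int w(t\omega)Y(\omega)\,d\omega$ is bounded near $0$ and solves

$$w_Y''+\Big(\frac{n-1}t+t\Big)w_Y'-\frac{\ell(\ell+n-2)}{t^2}\,w_Y=0.$$

The indicial roots at $0$ are $\ell$ and $2-n-\ell$. When they coincide, the second solution is logarithmic. In every case, the solutions bounded near $0$ form a one-dimensional space.

By the Funk–Hecke formula, $(Y*G)(t\omega)=R(t)Y(\omega)$ for some bounded function $R$. By (3), $\mathcal L(Y*G)=0$, so $R$ solves the same equation. Gaussian convolution is injective on bounded functions, so $R\not\equiv0$. Hence each term $w_Y(t)Y(\omega)$ is a constant multiple of $Y*G$.

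The partial sums of the expansion converge to $w$ in $L^2$ on every ball. Interior elliptic estimates then give convergence in $C^1$ on compact sets. ∎

**Lemma 3.** *The obstacles in Propositions 2, 4 and 5 can be chosen to be strict stars.*

*Proof.* The radial function of an obstacle $O$ is bounded and upper semicontinuous. It is thus a decreasing limit of continuous functions $\varrho_j\ge0$. Choose polynomials $P_j$ with

$$\varrho_j+2^{-j}<P_j<\varrho_j+2^{1-j}$$

on the unit sphere. The strict stars $O^{(j)}$ with radial functions $P_j$ decrease to $O$.

By compactness, $O^{(j)}+B_r$ decreases to $O+B_r$, so the volume of the difference tends to zero. The collision probabilities therefore converge uniformly, and for Gaussian errors so do their gradients. The proofs of Propositions 2 and 5 use only strict inequalities for $p$ that survive small uniform perturbations. The proof of Proposition 4 uses only an open condition in $C^1(D_\delta)$. All three conclusions thus hold for $O^{(j)}$ when $j$ is large. ∎
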